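\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\WI}{\mathcal{W}_1}
\newcommand{\WII}{\mathcal{W}_2}
\newcommand{\Winf}{\mathcal{W}_\infty}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Df}{D_f^{\Gamma_L}}
\newcommand{\supp}{\operatorname{supp}}

\title{Wasserstein-1/Wasserstein-2 proximal flows without smoothness:\\
existence, uniqueness and sharp stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the $\WI\oplus\WII$ generative flows of Gu, Katsoulakis, Rey-Bellet and Zhang exist, are unique and have linear trajectories, with no regularity assumption on their mean-field game. The original theorems presuppose a smooth solution, and we show that there is none when the reference has full support and the target lies on a compact lower-dimensional manifold. We then quantify the robustness of these flows. For a Gaussian reference, a flow whose training objective is within $\varepsilon$ of the minimum stays, on average, within $O(\sqrt\varepsilon)$ of the optimal trajectories. The constant is governed by a Gaussian width of the support of the target instead of the ambient dimension, and neither the exponent nor the order of the constant can be improved. The optimal flow is $\frac12$-H\"older in the target with respect to $\Winf$ for every $f$-divergence. On bounded sets it is $\frac12$-H\"older with respect to $\WI$ if $f$ is superlinear, and it can be discontinuous for every other $f$, including reverse KL. Finally, for superlinear $f$, training on $n$ samples from a manifold of dimension $k\ge5$ recovers the generator at the rate $n^{-1/k}$, which is minimax optimal for the KL divergence.
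\end{abstract}

\section{Introduction}

A continuous normalizing flow generates samples by integrating a learned velocity field, starting from a reference distribution $\rho_0$ and aiming at a target $\pi$ \cite{chen}. Two difficulties affect its training: (a) many velocity fields produce the same terminal distribution, and (b) an $f$-divergence carries no useful information when $\pi$ lives on a manifold that the generated distribution misses. A kinetic energy penalty addresses the first \cite{finlay,onken}, and a Lipschitz constraint on the discriminator addresses the second \cite{birrell}. Gu, Katsoulakis, Rey-Bellet and Zhang \cite{GKRZ} viewed these devices as a $\WII$ and a $\WI$ proximal and combined them into the \textbf{$\WI\oplus\WII$ generative flow}.

Their analysis rests on a mean-field game (MFG). Theorem 4.1 of \cite{GKRZ} derives the optimality conditions and the linearity of the trajectories, provided that the potential is sufficiently differentiable. Theorem 4.2 there shows that a smooth solution on the torus is unique if it exists, and Remark 4.1 leaves the nonsmooth case open. The nonsmooth case is the one that matters for manifold learning. We will see that the optimal flow puts positive mass on the data manifold, so that its terminal distribution does not even have a density. Moreover, uniqueness alone says little about a flow that is trained inexactly, or on inexact data.

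In this paper we establish all three parts of well-posedness, namely \textbf{existence, uniqueness and quantitative stability}, on $\R^d$ and without smoothness. The central estimate concerns the Gaussian reference. If $\J_\pi$ is the training objective, then any flow $X$ and the optimal flow $X^*$ started from the same point satisfy
\[
\Ex\sup_{0\le t\le T}|X_t-X_t^*|\le 16\sqrt{K\tau\,\bigl(\J_\pi(X)-\min\J_\pi\bigr)} .
\]
Here $\tau$ is the step size of the $\WII$ proximal, and $K$ measures the size of the support of $\pi$. It grows like $\sqrt{\log N}$ for a training set of $N$ points in a fixed ball when the flow is allowed to travel far enough, and for a fixed manifold it is bounded independently of $d$.

\subsection{Contributions}

\begin{itemize}
\item We solve the MFG for every absolutely continuous reference and every target with finite first moments. The flow is unique among all weak solutions and its trajectories are linear (Theorem~\ref{thm:main}). The weak formulation cannot be avoided (Proposition~\ref{prop:mass}).

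\item We prove the error bound above (Theorem~\ref{thm:error}) and show that its exponent and the order of its constant are sharp (Proposition~\ref{prop:sharp}).

\item We determine which divergences make the flow stable under $\WI$ perturbations of the data. They are exactly those with superlinear $f$ (Theorem~\ref{thm:target}). The reverse KL divergence, used in the experiments of \cite{GKRZ}, gives stability in $\Winf$ but not in $\WI$.

\item We bound the sampling error of the generator in terms of the intrinsic dimension, with a matching lower bound (Theorem~\ref{thm:samples}).
\end{itemize}

\subsection{Related work}

The MFG description of generative flows is due to \cite{zhang}, and the uniqueness proof of \cite{GKRZ} follows the monotonicity method of \cite{lasry}. Duality and an MFG formulation for the infimal convolution of a divergence with one transport cost are given in \cite{baptista}; the general static theory is in \cite{liero}. The work closest to Theorem~\ref{thm:main} is that of Milne and Nachman \cite{milne}. They minimize $\frac12\WII^2(\rho_0,\cdot)+r\,\WI(\cdot,\pi)$ on a compact convex domain, prove uniqueness, and reduce the problem to transport with the Huber cost. We use their reduction, and we obtain existence by perturbing a dual maximizer as in \cite{gangbo}. The tools behind Theorem~\ref{thm:main} are thus classical, and the main new argument is Lemma~\ref{lem:key}.

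Quantitative stability has been studied mostly for Brenier maps. After \cite{delalande}, M\'erigot \cite{merigot} bounded the error of a nearly optimal plan by its excess cost and obtained $L^2$ stability with exponent $1/4$ in $\WI$. This exponent is sharp \cite{letrouit}; see \cite{ford,ruan} for extensions. In $\WII$ the sharp exponent for log-concave sources is $1/3$ \cite{openai,wang2}. Wang and Wang \cite{wang1} estimate the duality gap by regularizing the potential, which is close in spirit to our use of Gaussian noise. These estimates are for the quadratic cost and have constants that depend on $d$. They do not apply here, since the Huber cost is not strictly convex and the terminal distribution is an unknown. Our $L^1$ exponent $1/2$ gives the $L^2$ exponent $1/4$ by interpolation. Perturbing a Gaussian vector to study near-maximizers, and controlling anti-concentration by an expected supremum, are familiar ideas for linear Gaussian processes \cite{chatterjee,cck}.

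On the statistical side, we use the entropy argument by which empirical transport \emph{costs} adapt to the simpler marginal \cite{hundrieser}. Estimation of smooth maps is treated in \cite{hutter}, of unbalanced potentials in \cite{vacher}, and of nonsmooth Brenier maps in \cite{cazelles}.

\section{Wasserstein proximals and their composition}

\subsection{The training objective and its dual}

Fix $L,\lambda,T>0$ and put
\[
\tau=T/\lambda,\qquad r=L\tau .
\]
Let $f:(0,\infty)\to\R$ be convex with $f(1)=0$, and let $f^\star(s)=\sup_{t>0}\{st-f(t)\}$. The function $f^\star$ is convex, nondecreasing and lower semicontinuous, and $f^\star(s)\ge s$. Equality holds at any $s_0\in\partial f(1)$, and we fix one such $s_0$. We call $f$ \emph{superlinear} if $f(t)/t\to\infty$ as $t\to\infty$, or equivalently if $f^\star$ is finite everywhere.

Let $\Gamma_L$ be the set of $L$-Lipschitz functions on $\R^d$. For $\mu,\pi\in\mathcal P_1(\R^d)$ we define the $\WI$ proximal of the $f$-divergence by the formula used for training in \cite{GKRZ},
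\begin{equation}\label{eq:div}
\Df(\mu\|\pi)=\sup_{\phi\in\Gamma_L}\bigl\{\Ex_\mu[\phi]-\Ex_\pi[f^\star(\phi)]\bigr\}\in[0,L\,\WI(\mu,\pi)].
\end{equation}
A \emph{flow} is a random absolutely continuous path $(X_t)_{0\le t\le T}$ with $X_0\sim\rho_0$ and $\Ex\int_0^T|\dot X_t|^2dt<\infty$. Its objective is
\begin{equation}\label{eq:J}
\J_\pi(X)=\Df\bigl(\mathrm{Law}(X_T)\|\pi\bigr)+\frac\lambda2\,\Ex\int_0^T|\dot X_t|^2dt,\qquad \J_\pi^*=\inf_X\J_\pi(X).
\end{equation}
This class contains all the competitors of \cite{GKRZ}. Indeed, suppose that a weakly continuous curve of probability measures $\rho_t$ solves $\partial_t\rho+\nabla\cdot(\rho v)=0$ in distributions, with $\int_0^T\!\int|v|^2d\rho_tdt<\infty$. The superposition principle \cite[Theorem 8.2.1]{AGS} then provides a flow with $X_t\sim\rho_t$ and $\dot X_t=v(X_t,t)$.

For $\phi\in\Gamma_L$ consider the Hopf--Lax formula
\begin{equation}\label{eq:HL}
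U_\phi(x,t)=\min_z\Bigl\{\phi(z)+\frac{\lambda|x-z|^2}{2(T-t)}\Bigr\},\qquad U_\phi(\cdot,T)=\phi,\qquad Q\phi=U_\phi(\cdot,0).
\end{equation}
We use the following standard facts \cite{cannarsa}. The function $U_\phi$ is the unique Lipschitz viscosity solution of $-\partial_tU+\frac1{2\lambda}|\nabla U|^2=0$ with terminal value $\phi$, and it is $L$-Lipschitz in $x$. Minimizers for $Q\phi(x)$ lie within distance $r$ of $x$. For $t<T$, the function $U_\phi(\cdot,t)$ is differentiable at $x$ if and only if the minimizer $z$ in \eqref{eq:HL} is unique. In that case $U_\phi$ is jointly differentiable at $(x,t)$, the equation holds there, and $\nabla U_\phi(x,t)=\lambda(x-z)/(T-t)$.

Define the dual functional and the pointwise gap by
\[
\I_\pi(\phi)=\Ex_{\rho_0}[Q\phi]-\Ex_\pi[f^\star(\phi)],\qquad
g_\phi(x,z)=\tau\phi(z)+\tfrac12|x-z|^2-\tau Q\phi(x)\ge0 .
\]
Test \eqref{eq:div} with $\phi$, and split $\dot X$ into its time average and the remainder. This shows that every flow and every $\phi\in\Gamma_L$ satisfy
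\begin{equation}\label{eq:weak}
\tau\bigl(\J_\pi(X)-\I_\pi(\phi)\bigr)\ \ge\ \Ex\, g_\phi(X_0,X_T)+\frac T2\,\Ex\int_0^T\Bigl|\dot X_t-\frac{X_T-X_0}{T}\Bigr|^2dt .
\end{equation}

\subsection{Composing the two proximals produces the Huber cost}\label{sec:huber}

Let $H(x)=\frac12|x|^2$ for $|x|\le r$ and $H(x)=r|x|-\frac12r^2$ for $|x|>r$. Its gradient is the projection $\Pi x=rx/\max\{r,|x|\}$ onto the ball of radius $r$. The $1$-strongly convex function $z\mapsto r|z-y|+\frac12|x-z|^2$ has minimum $H(x-y)$, attained at $z=x-\Pi(x-y)$. Hence
\begin{equation}\label{eq:huber}
r|z-y|+\tfrac12|x-z|^2\ \ge\ H(x-y)+\tfrac12\bigl|z-x+\Pi(x-y)\bigr|^2 .
\end{equation}
We say that $\phi\in\Gamma_L$ is \emph{generated by} a closed set $M$ if $\phi(z)=\inf_{y\in M}\{\phi(y)+L|z-y|\}$ for all $z$. It is then generated by every larger set. Each $L$-Lipschitz function on $M$ has exactly one extension generated by $M$, which is its largest $L$-Lipschitz extension. For such $\phi$,
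\begin{equation}\label{eq:QM}
\tau Q\phi(x)=\inf_{y\in M}\{\tau\phi(y)+H(x-y)\},
\end{equation}
and if $y$ attains this infimum, then $x-\Pi(x-y)$ is a minimizer for $Q\phi(x)$.

\section{$\WI\oplus\WII$ generative flows as nonsmooth mean-field games}

\subsection{The optimality conditions determine a unique flow with linear trajectories}

The optimality conditions of \cite{GKRZ} are
\begin{equation}\label{eq:mfg}
\begin{cases}
-\partial_tU+\frac1{2\lambda}|\nabla U|^2=0,\quad& U(\cdot,T)\in\arg\max_{\phi\in\Gamma_L}\bigl\{\Ex_{\rho_T}[\phi]-\Ex_\pi[f^\star(\phi)]\bigr\},\\[3pt]
\partial_t\rho-\frac1\lambda\nabla\cdot(\rho\nabla U)=0,& \rho|_{t=0}=\rho_0 .
\end{cases}
\end{equation}
A \emph{weak solution} consists of a Lipschitz viscosity solution $U$ and a weakly continuous curve $\rho_t$ in $\mathcal P_1(\R^d)$ that meet the two boundary conditions. We require that $U(\cdot,t)$ be differentiable $\rho_t$-a.e.\ for a.e.\ $t$, and that the continuity equation hold in distributions. Any maximizer is allowed as terminal value, and $\rho_t$ need not have a density.

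\begin{theorem}[Existence and uniqueness without smoothness]\label{thm:main}
Let $\rho_0,\pi\in\mathcal P_1(\R^d)$, with $\rho_0$ absolutely continuous.
\begin{enumerate}
\item \textbf{An optimal discriminator exists.} The functional $\I_\pi$ has a maximizer in $\Gamma_L$ that is generated by $\supp\pi$, and $\max\I_\pi=\J_\pi^*$.

\item \textbf{The optimal flow is unique and linear.} The generator $S_\pi=\mathrm{id}-\tau\nabla Q\phi$ is the same $\rho_0$-a.e.\ for all maximizers $\phi$. A flow $X$ minimizes $\J_\pi$ if and only if it coincides almost surely with
\begin{equation}\label{eq:line}
X_t^*=X_0+\frac tT\bigl(S_\pi(X_0)-X_0\bigr).
\end{equation}
Almost surely, $U_\phi$ is differentiable at $(X_t^*,t)$ and $\dot X_t^*=-\frac1\lambda\nabla U_\phi(X_t^*,t)$ for every $t\in[0,T)$.

\item \textbf{The MFG characterizes the optimal flow.} The weak solutions of \eqref{eq:mfg} are exactly the pairs $(U_\phi,\rho^*)$, where $\phi$ maximizes $\I_\pi$ and $\rho_t^*=\mathrm{Law}(X_t^*)$.

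\item \textbf{The objective controls the velocity field.} If $\phi$ is a maximizer and $X$ is a flow such that $X_t$ has a density for a.e.\ $t$, then
\[
\frac\lambda2\,\Ex\int_0^T\Bigl|\dot X_t+\frac1\lambda\nabla U_\phi(X_t,t)\Bigr|^2dt\le\J_\pi(X)-\J_\pi^* .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{A maximizer exists.} We have $\I_\pi(s_0)=0$. From $Q\phi\le\phi$ and $f^\star(s)\ge ts-f(t)$ with $t=\frac12$ and $t=\frac32$, we get $\I_\pi(\phi)\le C-\frac12|\phi(0)|$. A maximizing sequence therefore has a locally uniformly convergent subsequence $\phi_n\to\phi$. The integrals $\Ex_{\rho_0}[Q\phi_n]$ and $\Ex_\pi[\phi_n]$ converge by domination. Fatou's lemma, applied to $f^\star(\phi_n)-\phi_n\ge0$, shows that $\phi$ is a maximizer. Replacing $\phi$ by the largest extension of its restriction to $\supp\pi$ does not decrease $\I_\pi$.

\emph{Every maximizer satisfies the terminal condition.} Let $\phi$ be any maximizer. By Rademacher's theorem, $S(x)=x-\tau\nabla Q\phi(x)$ is the unique minimizer for $Q\phi(x)$ at $\rho_0$-a.e.\ $x$. Let $\mu=S_\#\rho_0$. Take $\chi\in\Gamma_L$ with $\Ex_\pi[f^\star(\chi)]<\infty$, put $\phi_\epsilon=(1-\epsilon)\phi+\epsilon\chi$, and let $z_\epsilon$ be a minimizer for $Q\phi_\epsilon(x)$. Then
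\[
(\chi-\phi)(z_\epsilon)\le\frac{Q\phi_\epsilon(x)-Q\phi(x)}\epsilon\le(\chi-\phi)(S(x)).
\]
Here $|z_\epsilon-x|\le r$, and $z_\epsilon\to S(x)$ as $\epsilon\to0$ by uniqueness. Dominated convergence, the convexity of $f^\star$ and the inequality $\I_\pi(\phi_\epsilon)\le\I_\pi(\phi)$ give
\[
\Ex_\mu[\chi-\phi]\le\Ex_\pi[f^\star(\chi)-f^\star(\phi)].
\]
Thus $\phi$ attains the supremum defining $\Df(\mu\|\pi)$.

\emph{Parts 1 and 2.} It follows that the flow \eqref{eq:line} built from $S$ has objective $\I_\pi(\phi)$. By \eqref{eq:weak} it is optimal and $\J_\pi^*=\I_\pi(\phi)$. For any optimal flow, both terms on the right of \eqref{eq:weak} vanish, so that $X_T=S(X_0)$ and $\dot X$ is constant. As this holds for every maximizer, $S$ does not depend on $\phi$.

Fix $x$ with a unique minimizer $z=S(x)$. Let $0<t<T$ and $x_t=x+\frac tT(z-x)$. Any minimizer $z'$ for $U_\phi(x_t,t)$ satisfies
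\[
\phi(z')+\frac{\lambda|x-z'|^2}{2T}\le\phi(z')+\frac{\lambda|x_t-z'|^2}{2(T-t)}+\frac{\lambda|x-x_t|^2}{2t}\le\phi(z)+\frac{\lambda|x-z|^2}{2T},
\]
so $z'=z$. Hence $U_\phi$ is differentiable at $(x_t,t)$, and $-\frac1\lambda\nabla U_\phi(x_t,t)=(z-x)/T$. This proves part 2 and shows that $(U_\phi,\rho^*)$ is a weak solution.

\emph{Parts 3 and 4.} Let now $\phi\in\Gamma_L$ satisfy $\Ex_\pi[f^\star(\phi)]<\infty$. Let $X$ be a flow such that, for a.e.\ $t$, the function $U_\phi(\cdot,t)$ is almost surely differentiable at $X_t$. The map $t\mapsto U_\phi(X_t,t)$ is absolutely continuous. By the facts following \eqref{eq:HL}, its derivative is almost everywhere $\frac\lambda2|\dot X_t+\frac1\lambda\nabla U_\phi|^2-\frac\lambda2|\dot X_t|^2$. Integrating,
\[
\Ex\,\phi(X_T)-\Ex_\pi[f^\star(\phi)]+\frac\lambda2\Ex\int_0^T|\dot X_t|^2dt
=\I_\pi(\phi)+\frac\lambda2\Ex\int_0^T\Bigl|\dot X_t+\frac1\lambda\nabla U_\phi(X_t,t)\Bigr|^2dt .
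\]
The left side is at most $\J_\pi(X)$, which gives part 4. Given a weak solution $(U,\rho)$, take $\phi=U(\cdot,T)$, so that $U=U_\phi$, and take $X$ from the superposition principle. The identity becomes $\J_\pi(X)=\I_\pi(\phi)$. By \eqref{eq:weak}, both $X$ and $\phi$ are optimal.
\end{proof}

Part 2 implies that the forward Euler scheme for $-\frac1\lambda\nabla U_\phi$ is exact for every time grid and almost every starting point. This is the discretization invariance observed in \cite{GKRZ}.

\subsection{Targets on manifolds rule out smooth solutions}

\begin{proposition}[The flow reaches the support of the target]\label{prop:mass}
In Theorem~\ref{thm:main}, suppose that $M=\supp\pi$ is compact. Then $\rho_T^*(M)\ge\rho_0(B_r(y_0))$ for some $y_0\in M$. In particular, if $\rho_0$ has full support and $M$ is Lebesgue-null, then \eqref{eq:mfg} has no solution that is smooth on $\R^d\times[0,T]$.
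\end{proposition}

\begin{proof}
Let $\phi$ be a maximizer generated by $M$, and let $y_0$ minimize $\phi$ on $M$, hence on $\R^d$. Suppose that $z=S_\pi(x)\notin M$, and choose $y\in M$ with $\phi(z)=\phi(y)+L|z-y|$. Since $\phi\le\phi(y)+L|\cdot-y|$, the point $z$ minimizes the left side of \eqref{eq:huber}. So $z=x-\Pi(x-y)$, and $z\ne y$ forces $|x-z|=r$. Therefore
\[
\tau\phi(y_0)+\tfrac12r^2\le\tau Q\phi(x)\le\tau\phi(y_0)+\tfrac12|x-y_0|^2,
\]
that is, $x\notin B_r(y_0)$. For the last claim, a smooth solution would be a weak solution whose terminal distribution has a density.
\end{proof}

The proofs in this section apply to the flat torus after lifting to periodic functions. There, Theorem~\ref{thm:main} contains the uniqueness of the flow proved in \cite{GKRZ}, and the hypothesis of that result fails in the setting of Proposition~\ref{prop:mass}.

\section{$\WI\oplus\WII$ generative flows are quantitatively robust}

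From now on $\rho_0=\gamma$ is the standard Gaussian distribution on $\R^d$.

\subsection{The training objective controls the trajectories}

For a nonempty closed set $M\subset\R^d$ define
\begin{equation}\label{eq:K}
V(x)=\sup_{y\in M}\langle x,\Pi y\rangle_+,\qquad w=\|V\|_{L^2(\gamma)},\qquad K(M)=1+w+\frac{w^2}{r^2}.
\end{equation}
Thus $w$ is a Gaussian width of $M$, truncated at radius $r$. Let $R=\sup_{y\in M}|y|\le\infty$. The usual bounds for Gaussian suprema \cite[Chapters 2 and 5]{wainwright} give the following.
\begin{itemize}
\item Always $w\le\min\{R,r\}\sqrt d$.
\item If $M$ has $N$ points, then $w\le\min\{R,r\}\sqrt{2+4\log N}$.
\item If $A\ge2$ and $M$ is covered by $(A/\epsilon)^k$ balls of radius $\epsilon R$ for each $\epsilon\in(0,1]$, then $w\le CR\sqrt{k\log A}$ with $C$ universal.
\end{itemize}
For a bounded set in the last two cases, $K(M)$ is bounded uniformly in $d$ and in $r\ge1$. Uniformity in $r$ matters, because a Gaussian sample must travel a distance of about $\sqrt d$ to reach such a set. By Proposition~\ref{prop:mass}, it does reach it with probability at least $1-e^{-s^2/2}$ once $r\ge R+\sqrt d+s$.

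\begin{theorem}[Error bound]\label{thm:error}
Let $\pi\in\mathcal P_1(\R^d)$ and $K=K(\supp\pi)$. For every $f$ and every flow $X$, with $X^*$ given by \eqref{eq:line},
\begin{equation}\label{eq:error}
\Ex\sup_{0\le t\le T}|X_t-X_t^*|\le\Ex\int_0^T|\dot X_t-\dot X_t^*|\,dt\le16\sqrt{K\tau\,\bigl(\J_\pi(X)-\J_\pi^*\bigr)} .
\end{equation}
\end{theorem}

In view of \eqref{eq:weak}, we must show that a Gaussian point rarely has two distant destinations that are both nearly optimal. The idea is to perturb the point by noise of size $\theta$ that preserves $\gamma$. Choosing the better of the two destinations afterwards gains an amount of order $\theta$ times their distance, while the noise costs only $K\theta^2$. The mean of $Q\phi$ does not change, so the gain must be small. The following lemma makes this precise.

\begin{lemma}[Nearly optimal destinations are close]\label{lem:key}
Let $\phi\in\Gamma_L$ be generated by $M$, and let $K=K(M)$. For any jointly distributed $X,Z_1,Z_2$ with $X\sim\gamma$,
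\[
\Ex|Z_1-Z_2|\le14\sqrt{K\,\bigl(\Ex\, g_\phi(X,Z_1)+\Ex\, g_\phi(X,Z_2)\bigr)} .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to points of $M$.} Put $u=\tau Q\phi$, fix $\epsilon>0$, and let $G=\Ex g_\phi(X,Z_1)+\Ex g_\phi(X,Z_2)+2\epsilon$, which we may assume finite. From a countable dense subset of $M$, choose random points $Y_i$ with $\tau\phi(Y_i)+r|Z_i-Y_i|\le\tau\phi(Z_i)+\epsilon$. Set
\[
p_i=\Pi(X-Y_i),\qquad G_i=\tau\phi(Y_i)+H(X-Y_i)-u(X)\ge0 .
\]
By \eqref{eq:huber}, $G_i+\frac12|Z_i-X+p_i|^2\le g_\phi(X,Z_i)+\epsilon$. Hence $\Ex[G_1+G_2]\le G$ and $\Ex|Z_1-Z_2|\le2\sqrt G+\Ex|p_1-p_2|$. As $K\ge1$ and $\epsilon$ is arbitrary, it suffices to prove
\begin{equation}\label{eq:goal}
\Ex|p_1-p_2|\le12\sqrt{KG}.
\end{equation}

\emph{Step 2: moment bounds.} For $i=1,2$ let
\[
\ell_i=\max\{r,|X-Y_i|\},\qquad\alpha_i=r/\ell_i,\qquad q_i=\alpha_iY_i,
\]
so that $p_i=\alpha_iX-q_i$. Let also $\ell_0=\max\{r,|X|\}$, $\alpha_0=r/\ell_0$ and $\kappa=K-1$. If $|Y_i|>r$, then $|Y_i|\le\langle X,Y_i\rangle/|Y_i|+|X-Y_i|\le V(X)/r+\ell_i$. So in all cases
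\[
q_i=\frac{\max\{r,|Y_i|\}}{\ell_i}\,\Pi Y_i,\qquad\frac{\max\{r,|Y_i|\}}{\ell_i}\le1+\frac{V(X)}{r^2}.
\]
For fixed $y\in M$ we have $|\Pi y|^2=2\Ex\langle X,\Pi y\rangle_+^2\le2w^2$. It follows that
\begin{equation}\label{eq:q}
\Ex\langle X,q_i\rangle\le\kappa,\qquad\|q_i\|_{L^2}\le\sqrt2\,\kappa .
\end{equation}
Next, $|\ell_i-\ell_0|\le|Y_i|$ and $|X|\le\ell_0$ give
\begin{equation}\label{eq:alpha}
|\alpha_i-\alpha_0|\,|X|\le|q_i|,\qquad\text{and so}\qquad\Ex\bigl[|\alpha_1-\alpha_2|\,|X|\bigr]\le3K .
\end{equation}
Since $\nabla\cdot\Pi(X)\ge\alpha_0d-1$, Gaussian integration by parts yields $\Ex[\alpha_0(d-|X|^2)]\le1$. Let $\Delta=\bigl||X|-\sqrt d\bigr|$. Then $\Ex\Delta^2\le\Ex(|X|^2-d)^2/d=2$ and $\bigl|d-|X|^2\bigr|\le2\Delta|X|+\Delta^2$. Using \eqref{eq:q}, \eqref{eq:alpha} and $|\alpha_i-\alpha_0|\le1$, we obtain
\begin{equation}\label{eq:radial}
\Ex\bigl[\alpha_i(d-|X|^2)\bigr]\le1+2\Ex[\Delta|q_i|]+\Ex\Delta^2\le3+4\kappa .
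\end{equation}

\emph{Step 3: perturbation.} Let $\xi\sim\gamma$ be independent of $(X,Y_1,Y_2)$. For $\theta\in(0,1]$ put $c=\sqrt{1-\theta^2}$ and $X'=cX+\theta\xi$. Then $X'\sim\gamma$ and $1-c\le\theta^2$. Write $H(x)=\eta(\frac12|x|^2)$, where $\eta$ is concave and $\eta'(\frac12|x|^2)=r/\max\{r,|x|\}$. Concavity gives the quadratic majorization used in robust regression \cite{huber}:
\[
H(X'-Y_i)-H(X-Y_i)\le A_i:=\frac{\alpha_i}2\bigl(|X'-Y_i|^2-|X-Y_i|^2\bigr).
\]
The variable $A_i=\langle p_i,X'-X\rangle+\frac{\alpha_i}2|X'-X|^2$ is integrable. By \eqref{eq:QM},
\[
u(X')-u(X)\le\min\{A_1,A_2\}+G_1+G_2 .
\]
The left side has mean zero, and $2\min\{A_1,A_2\}=A_1+A_2-|A_1-A_2|$. Thus
\begin{equation}\label{eq:balance}
\Ex|A_1-A_2|\le\Ex A_1+\Ex A_2+2G .
\end{equation}
Integrating first in $\xi$, and then using \eqref{eq:q} and \eqref{eq:radial}, we find
\[
\Ex A_i=\frac{\theta^2}2\Ex\bigl[\alpha_i(d-|X|^2)\bigr]+(1-c)\,\Ex\langle X,q_i\rangle\le3K\theta^2 .
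\]
The part of $A_1-A_2$ that is odd in $\xi$ equals $\theta\langle p_1-p_2-(1-c)(\alpha_1-\alpha_2)X,\xi\rangle$. Taking the odd part does not increase the $L^1$ norm, and a standard normal variable has mean absolute value at least $\frac34$. With \eqref{eq:alpha} this gives
\[
\Ex|A_1-A_2|\ge\tfrac34\theta\bigl(\Ex|p_1-p_2|-3K\theta^2\bigr).
\]
Substituting both estimates in \eqref{eq:balance}, we get $\Ex|p_1-p_2|\le11K\theta+3G/\theta$. If $G\le4K$, the choice $\theta=\frac12\sqrt{G/K}$ proves \eqref{eq:goal}. If $G>4K$, then \eqref{eq:q} and \eqref{eq:alpha} give directly $\Ex|p_1-p_2|\le6K\le3\sqrt{KG}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
Let $\varepsilon=\J_\pi(X)-\J_\pi^*$, and let $\phi$ be a maximizer generated by $\supp\pi$. By \eqref{eq:weak} and the Cauchy--Schwarz inequality,
\[
\Ex\, g_\phi(X_0,X_T)\le\tau\varepsilon,\qquad\Ex\int_0^T\Bigl|\dot X_t-\frac{X_T-X_0}T\Bigr|dt\le\sqrt{2\tau\varepsilon}.
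\]
Since $g_\phi(X_0,S_\pi(X_0))=0$, Lemma~\ref{lem:key} gives $\Ex|X_T-S_\pi(X_0)|\le14\sqrt{K\tau\varepsilon}$. The triangle inequality finishes the proof.
\end{proof}

\begin{remark}[Other references]\label{rmk:BV}
If $\rho_0\in\mathcal P_1(\R^d)$ has a density of bounded variation, with total variation $B$, then \eqref{eq:error} holds with $K=d+rB$. To see this, take $X'=X+\theta\xi$ and $A_i=\theta\langle p_i,\xi\rangle+\frac12\theta^2|\xi|^2$ in Step 3. The heat equation and one integration by parts give $\Ex[u(X')-u(X)]\ge-\frac12\theta^2rB$. Hence $\frac34\theta\,\Ex|p_1-p_2|\le K\theta^2+2G$ for all $\theta>0$, which implies \eqref{eq:goal}.
\end{remark}

\subsection{Superlinear divergences are exactly those that give $\WI$ stability}

\begin{theorem}[Dependence on the target]\label{thm:target}
Let $\pi,\pi'\in\mathcal P_1(\R^d)$ and $K=K(\supp\pi)$. Let $X$ be a flow with $\J_{\pi'}(X)\le\J_{\pi'}^*+\varepsilon$, and let $X^*$ be the optimal flow \eqref{eq:line} for $\pi$.
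\begin{enumerate}
\item \textbf{Every $f$ gives $\Winf$ stability.} With $\delta=\Winf(\pi,\pi')$,
\begin{equation}\label{eq:target}
\Ex\sup_t|X_t-X_t^*|\le16\sqrt{K(\tau\varepsilon+2r\delta)},\qquad\|S_{\pi'}-S_\pi\|_{L^1(\gamma)}\le23\sqrt{Kr\delta}.
\end{equation}

\item \textbf{Superlinear $f$ gives $\WI$ stability.} Suppose that $f$ is superlinear and that both targets are supported in a ball of radius $R$. Then \eqref{eq:target} holds with $\delta=\Lambda\WI(\pi,\pi')$, where $\Lambda$ is the right derivative of $f^\star$ at $s_0+2LR$.

\item \textbf{No other $f$ does.} If $f$ is not superlinear, there is $y\in\R^d$ such that the targets $\pi_\epsilon=(1-\epsilon)\delta_y+\epsilon\delta_0$ satisfy $\|S_{\pi_\epsilon}-S_{\delta_y}\|_{L^1(\gamma)}\ge r/16$ for all $\epsilon\in(0,1)$.
\end{enumerate}
\end{theorem}

Only the support of $\pi$ enters $K$, so the perturbed data may leave the manifold.

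\begin{proof}
For parts 1 and 2 it is enough to show that $|\Df(\mu\|\pi)-\Df(\mu\|\pi')|\le L\delta$ for all $\mu$. Indeed, this gives
\begin{equation}\label{eq:transfer}
\J_\pi(X)-\J_\pi^*\le\varepsilon+2L\delta,
\end{equation}
and Theorem~\ref{thm:error} applies. By symmetry, we need only bound $\Df(\mu\|\pi')$ from below.

In part 1, monotonicity gives $f^\star(\phi(y')-L\delta)\le f^\star(\phi(y))$ whenever $|y-y'|\le\delta$. So we use $\phi-L\delta$ as a test function for $\pi'$.

In part 2, observe that $f^\star(s)-s$ is nondecreasing on $[s_0,\infty)$. If $\min_{\supp\pi}\phi>s_0$, lowering $\phi$ by a constant until this minimum is $s_0$ does not decrease the expression in \eqref{eq:div}. We may therefore assume that
\begin{equation}\label{eq:level}
\phi\le s_0+2LR\quad\text{on the ball.}
\end{equation}
Then $f^\star(\phi)$ is $\Lambda L$-Lipschitz on the ball, and its means under $\pi$ and $\pi'$ differ by at most $L\delta$.

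In part 3, let $b=\lim_{t\to\infty}f(t)/t<\infty$, so that $f^\star=\infty$ on $(b,\infty)$. Let $\phi$ be a maximizer of $\I_{\pi_\epsilon}$ generated by $\{0,y\}$. Then $\phi(0)\le b$. Consider the set
\[
\Omega=\{x:\ \tau\phi(y)+H(x-y)<\tau\phi(0)+H(x)\},
\]
and let $B$ be the centered ball with $\gamma(B)=\frac78$. We claim that $\gamma(\Omega)\le\frac14$ for large $|y|$, uniformly in $\epsilon$.

Otherwise $\Omega$ meets $B$. This gives $\phi(y)\le C-L|y|$, with $C$ independent of $y$ and $\epsilon$, and also $\phi(y)<\phi(0)+L|y|$. The latter allows us to raise $\phi(y)$ slightly and extend again from $\{0,y\}$. By \eqref{eq:QM} and maximality, $\gamma(\Omega)\le(1-\epsilon)(f^\star)'_+(\phi(y))$. But $(f^\star)'_+(s)\to0$ as $s\to-\infty$, because $f^\star(s)\ge ts-f(t)$ for every $t>0$. This is a contradiction for large $|y|$, and the claim follows.

By Section~\ref{sec:huber}, $S_{\pi_\epsilon}(x)=x-\Pi x$ outside $\Omega$, whereas $S_{\delta_y}(x)=x-\Pi(x-y)$. For large $|y|$, the components of these two vectors along $y$ differ by at least $r/2$ on $B\cap\{\langle x,y\rangle>0\}$. The part of this half-ball outside $\Omega$ has measure at least $\frac7{16}-\frac14>\frac18$.
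\end{proof}

\subsection{The exponents and the constant $K$ are sharp}

Our lower bounds use the KL divergence, for which $f(t)=t\log t$ and $f^\star(s)=e^{s-1}$. We construct them by choosing the discriminator first.

\begin{lemma}\label{lem:verify}
Let $f(t)=t\log t$, and let $\psi$ be $L$-Lipschitz on a compact set $M$. Let $Y(x)$ be a measurable minimizer of $\tau\psi(y)+H(x-y)$ over $M$, and let $\pi$ be the probability measure proportional to $e^{-\psi}\,Y_\#\gamma$. Then, up to an additive constant, the extension of $\psi$ generated by $M$ maximizes $\I_\pi$, and $S_\pi(x)=x-\Pi(x-Y(x))$.
\end{lemma}

\begin{proof}
Add a constant to $\psi$ so that $Y_\#\gamma=e^{\psi-1}\pi$. Every $\chi\in\Gamma_L$ satisfies $\tau Q\chi(x)\le\tau\chi(Y(x))+H(x-Y(x))$, with equality for $\chi=\psi$. By convexity of the exponential,
\[
\I_\pi(\chi)-\I_\pi(\psi)\le\Ex_\pi\bigl[(\chi-\psi)e^{\psi-1}-e^{\chi-1}+e^{\psi-1}\bigr]\le0 .
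\]
The formula for $S_\pi$ follows from Section~\ref{sec:huber}.
\end{proof}

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $f(t)=t\log t$, let $d\ge2$, and let $L,\lambda,T$ be arbitrary.
\begin{enumerate}
\item \textbf{Exponents.} For small $b>0$ there are three-point targets $\pi_\pm$ in a fixed ball with $\WI(\pi_+,\pi_-)\le Cb^2$ and $\|S_{\pi_+}-S_{\pi_-}\|_{L^1(\gamma)}\ge cb$, where $c,C>0$ do not depend on $b$. Hence the exponent $\frac12$ is optimal in Theorem~\ref{thm:error} and in part 2 of Theorem~\ref{thm:target}.

\item \textbf{Constant.} For $2\le N\le d$ there are an $N$-point target and a flow, driven by a Borel velocity field, with
\[
\Ex|X_T-X_T^*|\ge r,\qquad\tau\bigl(\J_\pi(X)-\J_\pi^*\bigr)\le Cr/\sqrt{\log N},
\]
where $C$ is universal. Hence no error bound is uniform over all targets and dimensions. For $r\ge\sqrt{\log N}$, the two ends of \eqref{eq:error} agree up to a universal factor.
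\end{enumerate}
\end{proposition}

\begin{proof}
1. Three-point targets were used for the quadratic cost in \cite{openai}. Let $a=r/2$ and $0<b<a$. On $M=\{ae_1,-ae_1,be_2\}$ set $\psi(\pm ae_1)=0$ and $\tau\psi(be_2)=\frac12(a^2-b^2)$. This function is $L$-Lipschitz. Let $\pi_+$ be given by Lemma~\ref{lem:verify}, and let $\pi_-$ be its reflection in $\{x_2=0\}$.

Recall that $H(x)=\eta(\frac12|x|^2)$ with $\eta$ increasing and $1$-Lipschitz. So $Y(x)=be_2$ implies $|x\mp ae_1|^2-|x-be_2|^2\ge a^2-b^2$ for both signs, that is, $a|x_1|\le bx_2$. This wedge has Gaussian measure at most $Cb$. Hence $\pi_+(\{be_2\})\le Cb$ and $\WI(\pi_+,\pi_-)\le Cb^2$.

If $|x|\le r/2$, all atoms are within distance $r$ of $x$, and the cost is quadratic. For a.e.\ such $x$ in the wedge, $S_{\pi_+}(x)=be_2$ and $S_{\pi_-}(x)\in\{\pm ae_1\}$. These points have measure at least $cb$, which gives the lower bound. By \eqref{eq:transfer}, the optimal flow for $\pi_-$ has excess objective $O(b^2)$ for $\pi_+$, while $K$ stays bounded.

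2. Let $\pi$ be uniform on $\{Re_1,\dots,Re_N\}$, and let $Y_1(x)$ and $Y_2(x)$ be the nearest and second nearest atoms to $x$. Both maps push $\gamma$ to $\pi$. Lemma~\ref{lem:verify} with $\psi\equiv1$ gives $S_\pi(x)=x-\Pi(x-Y_1)$ and $\tau\J_\pi^*=\Ex_\gamma H(x-Y_1)$. Consider the flow that moves $x$ at constant velocity to $Z(x)=x-\Pi(x-Y_2)$. Since $\Df\le L\WI$, it satisfies $\tau\J_\pi\le\Ex_\gamma H(x-Y_2)$. Let $x_{(1)}\ge x_{(2)}$ be the two largest of $x_1,\dots,x_N$. As $R\to\infty$, dominated convergence gives $\Ex_\gamma|Z-S_\pi|\to\sqrt2\,r$ and
\[
\tau(\J_\pi-\J_\pi^*)\le r\,\Ex_\gamma\bigl[|x-Y_2|-|x-Y_1|\bigr]\to r\,\Ex_\gamma[x_{(1)}-x_{(2)}].
\]
Given $x_{(2)}=s$, the variable $x_{(1)}$ is a standard normal conditioned to exceed $s$. Its mean excess is at most $1+s_-$, and at most $1/s$ if $s>0$. Moreover $\gamma(x_{(2)}<\sqrt{\log N})\le C/N$ and $(x_{(2)})_-\le|x_1|+|x_2|$. So the last expectation is at most $C/\sqrt{\log N}$. Fix $R$ large.

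To obtain a flow driven by a velocity field, first contract each cube of a grid of mesh $\epsilon$ to its center during $[0,\epsilon]$. Then move each center $x$ to $Z(x)$ at constant velocity. Any two of these countably many paths meet at most once, so they define a velocity field for a.e.\ $t$. The objective and the error converge to those above as $\epsilon\to0$, since $Z-\mathrm{id}$ is bounded and a.e.\ continuous. Finally, $K\le Cr\sqrt{\log N}$ when $r\ge\sqrt{\log N}$.
\end{proof}

\section{The sampling error is governed by the intrinsic dimension}

In practice $\pi$ is replaced by the empirical measure $\pi_n$ of $n$ independent samples. Suppose that $\pi$ is supported on
\begin{equation}\label{eq:M}
M=\bigcup_{j=1}^mF_j([0,1]^k),\qquad F_j\in C^3([0,1]^k;\R^d),\qquad|\partial^\nu F_j|\le A\ \text{ for }0\le|\nu|\le3 .
\end{equation}
This covers every compact $C^3$ submanifold of dimension $k$, and we assume nothing else about $\pi$. For $k\ge3$, Theorem~\ref{thm:target} gives the rate $n^{-1/(2k)}$. Applying Lemma~\ref{lem:key} directly doubles the exponent when $k\ge5$.

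\begin{theorem}[Learning the generator from samples]\label{thm:samples}
Let $k\ge5$ and $r\ge1$.
\begin{enumerate}
\item \textbf{Upper bound.} If $f$ is superlinear and $\pi$ is supported on \eqref{eq:M}, then for $n\ge3$
\[
\Ex\|S_{\pi_n}-S_\pi\|_{L^1(\gamma)}\le C\min\bigl\{\sqrt r,(\log n)^{1/4}\bigr\}\,n^{-1/k}.
\]
The constant $C$ depends only on $f,L,k,m,A$. It does not depend on $d$, $\lambda$ or $T$.

\item \textbf{Lower bound.} Let $f(t)=t\log t$, $d\ge k$ and $M=[0,1]^k\times\{0\}$. There is $c=c(k,d,L,\tau)>0$ such that, for all large $n$, every estimator $\widehat S$ based on $n$ samples satisfies
\[
\sup_{\pi\in\mathcal P(M)}\Ex\|\widehat S-S_\pi\|_{L^1(\gamma)}\ge c\,n^{-1/k}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of the upper bound]
Call a function $\chi$ on $M$ \emph{$s$-regular} if its oscillation is at most $s$ and, for each $j$, the function $\chi\circ F_j$ is $s$-Lipschitz and $\chi\circ F_j+s|\cdot|^2$ is convex. This property is preserved by adding constants and by taking finite-valued suprema. Bronshtein's theorem \cite{bronshtein} states that uniformly bounded, uniformly Lipschitz convex functions on $[0,1]^k$ have $\epsilon$-entropy $O(\epsilon^{-k/2})$ in the supremum norm. The same then holds for the $1$-regular functions modulo constants. As in \cite{hundrieser}, symmetrization and Dudley's bound \cite{wainwright} show that $\Xi_n=\sup\{|\Ex_{\pi_n}\chi-\Ex_\pi\chi|:\chi\text{ is $1$-regular}\}$ satisfies
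\begin{equation}\label{eq:emp}
\Ex\,\Xi_n\le C\inf_{0<\delta<1}\Bigl\{\delta+n^{-1/2}\int_\delta^1\epsilon^{-k/4}d\epsilon\Bigr\}\le Cn^{-2/k}.
\end{equation}

\emph{Step 1: the cost is regular at most starting points.} Let
\[
\beta(x)=\max_{j,\ |\nu|\le2,\ a\in[0,1]^k}|\langle x,\partial^\nu F_j(a)\rangle| .
\]
Dudley's bound gives $\Ex_\gamma\beta\le C$. As $\beta$ is $A$-Lipschitz, it has sub-Gaussian tails with constants independent of $d$. We have
\[
H(x-y)=\eta\bigl(\tfrac12|x|^2+\tfrac12|y|^2-\langle x,y\rangle\bigr),
\]
where $\eta$ is an infimum of affine functions with slopes in $[0,1]$. Therefore $-H(x-\cdot)$ is $C(1+\beta(x))$-regular, and
\begin{equation}\label{eq:cost}
|H(x-y)-H(x)|\le C(1+\beta(x))\qquad(y\in M).
\end{equation}
It is also $Cr$-regular, since $\nabla H$ is $1$-Lipschitz and bounded by $r$. Put $s=\min\{r,\sqrt{\log n}\}$. Take $\Omega=\R^d$ if $s=r$, and otherwise $\Omega=\{\beta\le C_1\sqrt{\log n}\}$ with $C_1$ large. Then $0\in\Omega$, the function $-H(x-\cdot)$ is $Cs$-regular for all $x\in\Omega$, and $\int_{\Omega^c}(1+\beta)\,d\gamma\le C/n$.

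\emph{Step 2: regular discriminators are nearly optimal.} Let $\phi$ be a maximizer of $\I_\pi$ generated by $M$. The shift that led to \eqref{eq:level} does not decrease $\I_\pi$, so we may assume that $\phi\le s_0+2LA$ on $M$. Define the $L$-Lipschitz function
\[
\psi(y)=\sup_{x\in\Omega}\bigl\{Q\phi(x)-H(x-y)/\tau\bigr\}\qquad(y\in M),
\]
and take its extension generated by $M$. By \eqref{eq:QM}, $\psi\le\phi$, and $Q\psi=Q\phi$ on $\Omega$. By \eqref{eq:cost}, both $\chi=\phi$ and $\chi=\psi$ satisfy
\[
\bigl|\tau Q\chi(x)-H(x)-\tau\min\nolimits_M\chi\bigr|\le C(1+\beta(x)).
\]
Taking $x=0$ gives $\tau|\min_M\phi-\min_M\psi|\le C$. Hence $\tau(Q\phi-Q\psi)\le C(1+\beta)\mathbf 1_{\Omega^c}$. As $f^\star$ is nondecreasing,
\begin{equation}\label{eq:near}
\tau\bigl(\J_\pi^*-\I_\pi(\psi)\bigr)\le C/n .
\end{equation}
The function $\tau\psi$ is $Cs$-regular. So is $\tau f^\star(\psi)$, because on $(-\infty,s_0+2LA]$ the function $f^\star$ is a supremum of affine functions with slopes in $[0,C]$. The same construction for $\pi_n$ gives a function $\psi_n$ with the corresponding properties.

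\emph{Step 3: one discriminator serves both targets.} By \eqref{eq:near} and its analogue for $\pi_n$,
\begin{align*}
\tau\bigl(\J_{\pi_n}^*-\I_{\pi_n}(\psi)\bigr)&\le C/n+\tau\bigl(\I_{\pi_n}(\psi_n)-\I_{\pi_n}(\psi)\bigr)\\
&\le C/n+\tau\bigl(\I_\pi(\psi_n)-\I_\pi(\psi)\bigr)+Cs\,\Xi_n\le C/n+Cs\,\Xi_n .
\end{align*}
Applying \eqref{eq:weak} to the two optimal flows, we get
\[
\Ex_\gamma\, g_\psi(x,S_\pi(x))+\Ex_\gamma\, g_\psi(x,S_{\pi_n}(x))\le C/n+Cs\,\Xi_n .
\]
Since $K(M)\le C$, the claim follows from Lemma~\ref{lem:key}, Jensen's inequality and \eqref{eq:emp}.
\end{proof}

\begin{proof}[Proof of the lower bound]
We perturb the potential by disjoint bumps, as in \cite{hutter}. Write $x=(x',x'')\in\R^k\times\R^{d-k}$, and identify $M$ with $[0,1]^k$. Divide $M$ into $\epsilon^{-k}$ open cubes $P_j=z_j+(0,\epsilon)^k$ and their boundaries, with $\epsilon\le r/2$ small. Fix a nonzero $\zeta\in C_c^\infty((0,1)^k)$ with $|\nabla\zeta|\le1$ and $\|\nabla^2\zeta\|\le\frac12$. For $\omega\in\{0,1\}^{\epsilon^{-k}}$ put
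\[
\tau\psi_\omega(y)=\sum_j\omega_j\,\epsilon^2\zeta\bigl((y-z_j)/\epsilon\bigr).
\]
Let $Y_\omega$, $\pi_\omega$ and $S_\omega$ be given by Lemma~\ref{lem:verify}, with ties broken lexicographically.

Suppose that $\omega$ and $\omega'$ differ only at $j$. If a minimizer $y$ lies in $P_j$, the first-order condition gives $|x'-y|\le\epsilon\max\{1,|x-y|/r\}$, and so $|x'-y|\le2\epsilon(1+|x''|/r)$. The set of $x$ for which this holds for some $y\in P_j$ has Gaussian measure at most $C\epsilon^k$. For every other $x$, the two problems have the same minimizers, and $\psi_\omega=\psi_{\omega'}$ at those points. The weights $e^{-\psi_\omega}$ are bounded above and below, so $\mathrm{TV}(\pi_\omega,\pi_{\omega'})\le C\epsilon^k$.

Now let $x'\in P_j$ and $|x''|\le r/2$. Comparison with $y=x'$ gives $H(x-Y_\omega(x))\le r^2/8+C\epsilon^2$, so $|x-Y_\omega(x)|<r$ for small $\epsilon$. Thus $S_\omega(x)=Y_\omega(x)$. Since $H\le\frac12|\cdot|^2$, this point also minimizes the strictly convex function $\tau\psi_\omega(y)+\frac12|x'-y|^2$ on $M$. The diffeomorphism $\mathrm{id}+\tau\nabla\psi_\omega$ preserves each cube, so
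\[
S_\omega(x)=\bigl((\mathrm{id}+\tau\nabla\psi_\omega)^{-1}(x'),0\bigr).
\]
On $P_j\times\{|x''|\le r/2\}$ this map depends only on $\omega_j$. By scaling, its two versions are at $L^1(\gamma)$ distance at least $c\epsilon^{k+1}$ on that set. Summing the two-point testing bounds over these disjoint sets (Assouad's lemma \cite{yu}), we find that the maximal risk is at least
\[
\tfrac12\,\epsilon^{-k}\cdot c\epsilon^{k+1}\,(1-Cn\epsilon^k).
\]
It remains to take $1/\epsilon=\lceil(2Cn)^{1/k}\rceil$.
\end{proof}

\section{Discussion and conclusion}

We have shown that the conclusions of \cite{GKRZ} on uniqueness and linear trajectories hold without smoothness, and that the optimal flow always exists. This extension is needed for manifold-supported data, where the MFG has no classical solution. The robustness that motivates the model takes the form of the error bound \eqref{eq:error}, in which both proximals play a role. The $\WII$ proximal straightens the paths. The $\WI$ proximal lets the optimal discriminator be generated by the support of the data, which is why the width of that support replaces the ambient dimension.

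The choice of $f$ does not affect existence, uniqueness or the error bound, but it does affect sensitivity to the data. With the reverse KL divergence in the form \eqref{eq:div}, an atom of arbitrarily small weight can move the generator by a fixed amount. With a superlinear $f$ this cannot happen on a bounded set.

Several questions remain. For non-Gaussian references, the constant in Remark~\ref{rmk:BV} depends on $d$. We have not determined the optimal sampling rate for $k\le4$, nor whether the factor $(\log n)^{1/4}$ is needed for a bound that is uniform in $r$. Finally, our estimates convert a small objective gap into accurate trajectories, but they do not show that adversarial training achieves a small gap.

\begin{thebibliography}{99}\small

\bibitem{chen} R.~T.~Q. Chen, Y.~Rubanova, J.~Bettencourt and D.~Duvenaud. Neural ordinary differential equations. \emph{NeurIPS}, 2018.

\bibitem{finlay} C.~Finlay, J.-H. Jacobsen, L.~Nurbekyan and A.~Oberman. How to train your neural ODE: the world of Jacobian and kinetic regularization. \emph{ICML}, 2020.

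\bibitem{onken} D.~Onken, S.~Wu Fung, X.~Li and L.~Ruthotto. OT-Flow: fast and accurate continuous normalizing flows via optimal transport. \emph{AAAI}, 2021.

\bibitem{birrell} J.~Birrell, P.~Dupuis, M.~A. Katsoulakis, Y.~Pantazis and L.~Rey-Bellet. $(f,\Gamma)$-divergences: interpolating between $f$-divergences and integral probability metrics. \emph{J. Mach. Learn. Res.} 23, 2022.

\bibitem{GKRZ} H.~Gu, M.~A. Katsoulakis, L.~Rey-Bellet and B.~J. Zhang. Combining Wasserstein-1 and Wasserstein-2 proximals: robust manifold learning via well-posed generative flows. arXiv:2407.11901, 2024.

\bibitem{zhang} B.~J. Zhang and M.~A. Katsoulakis. A mean-field games laboratory for generative modeling. arXiv:2304.13534, 2023.

\bibitem{lasry} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.} 2, 2007.

\bibitem{baptista} R.~Baptista, P.~Birmpa, M.~A. Katsoulakis, L.~Rey-Bellet and B.~J. Zhang. Proximal optimal transport divergences. arXiv:2505.12097, 2025.

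\bibitem{liero} M.~Liero, A.~Mielke and G.~Savar\'e. Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. \emph{Invent. Math.} 211, 2018.

\bibitem{milne} T.~Milne and A.~Nachman. An optimal transport analogue of the Rudin Osher Fatemi model and its corresponding multiscale theory. arXiv:2305.00580, 2023.

\bibitem{gangbo} W.~Gangbo. An elementary proof of the polar factorization of vector-valued functions. \emph{Arch. Rational Mech. Anal.} 128, 1994.

\bibitem{delalande} A.~Delalande and Q.~M\'erigot. Quantitative stability of optimal transport maps under variations of the target measure. \emph{Duke Math. J.} 172, 2023.

\bibitem{merigot} Q.~M\'erigot. Sharp stability of Brenier maps via quantitative regularity of potentials. Preprint hal-05616391, 2026.

\bibitem{letrouit} C.~Letrouit. Unstable optimal transport maps. \emph{C. R. Math.} 364, 2026.

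\bibitem{ford} W.~Ford. Quantitative stability, coercivity and uniqueness of optimal transport plans. arXiv:2609.35574, 2026.

\bibitem{ruan} Y.~Ruan. Sharp conditioning and quantitative stability of optimal transport. arXiv:2610.07577, 2026.

\bibitem{openai} OpenAI. Sharp one-third stability of Brenier maps. Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem{wang2} S.~Wang and X.~Wang. One-third H\"older stability of optimal transport maps from log-concave sources. arXiv:2611.05534, 2026.

\bibitem{wang1} S.~Wang and X.~Wang. Quantitative stability of optimal transport via regularization. arXiv:2610.09640, 2026.

\bibitem{chatterjee} S.~Chatterjee. \emph{Superconcentration and Related Topics}. Springer, 2014.

\bibitem{cck} V.~Chernozhukov, D.~Chetverikov and K.~Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162, 2015.

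\bibitem{hundrieser} S.~Hundrieser, T.~Staudt and A.~Munk. Empirical optimal transport between different measures adapts to lower complexity. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 60, 2024.

\bibitem{hutter} J.-C. H\"utter and P.~Rigollet. Minimax estimation of smooth optimal transport maps. \emph{Ann. Statist.} 49, 2021.

\bibitem{vacher} A.~Vacher and F.-X. Vialard. Stability and upper bounds for statistical estimation of unbalanced transport potentials. arXiv:2203.09143, 2022.

\bibitem{cazelles} E.~Cazelles, E.~Pauwels and L.~Portales. Statistical estimation of Monge transport maps via Brenier potentials. arXiv:2604.22366, 2026.

\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2nd edition, 2008.

\bibitem{cannarsa} P.~Cannarsa and C.~Sinestrari. \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}. Birkh\"auser, 2004.

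\bibitem{wainwright} M.~J. Wainwright. \emph{High-Dimensional Statistics}. Cambridge University Press, 2019.

\bibitem{huber} P.~J. Huber. \emph{Robust Statistics}. Wiley, 1981.

\bibitem{bronshtein} E.~M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.} 17, 1976.

\bibitem{yu} B.~Yu. Assouad, Fano, and Le Cam. In \emph{Festschrift for Lucien Le Cam}. Springer, 1997.

\end{thebibliography}
\end{document}
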